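# Heterogeneity Limits Privacy Amplification by Sparsification: Minimax Rates, up to Logarithms, for Decentralized Optimization with a Sparse Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmitting $k$ of $d$ coordinates has been proposed as a way to divide the privacy noise variance of decentralized optimization by $d/k$. This paper determines how much of that gain any protocol can turn into accuracy. We consider $n\ge2$ agents with $q$ samples each and gradient coordinates bounded by $b$. The objective is smooth and well conditioned, and has an $s$-sparse solution at which the local gradients have root-mean-square norm at most $H$. All messages and the released model must be jointly $(\varepsilon,\delta)$-differentially private, with $\varepsilon\le1$ and $0<\delta\le\varepsilon^2/d$. For $q$ at least logarithmic in $n$, the minimax squared gradient norm is, up to logarithmic factors,

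$$
sb^2\min\Big\{1,\ \frac1{nq}+\frac{k_*}{nq^2\varepsilon^2}\Big\},\qquad k_*=\min\Big\{d,\ s+nq\varepsilon^2+\frac{q\varepsilon\sqrt n\,H}{b}\Big\}.
$$

The lower bound holds for all fully interactive protocols without shared secrets. A soft Top-$k$ rule with $k$ of order $k_*$ attains the rate. The best amplification factor is therefore $k_*/d$, up to logarithms, and heterogeneity alone can remove the gain even when $s=1$.

## I. Introduction

In decentralized optimization, agents fit a common model by exchanging messages while their data stay local. The messages are expensive when the model is large, and they reveal information about the data. It is natural to hope that sending fewer coordinates helps with both problems.

Sparsification is a standard tool for reducing communication [2]. Huo et al. [1] combine Top-$k$ sparsification with random activation of probability $p$. They state a differential privacy (DP) guarantee in which the noise variance is multiplied by $kp^2/d$. The factor $k/d$ comes from a sensitivity calculation that holds the selected coordinates fixed, although Top-$k$ selects them from the data. The benefit of restricting private gradients to fewer coordinates has also been studied with a trusted curator [11].

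Limits on accuracy without a trusted party are known in several settings. Lowy and Razaviyayn [3] obtain nearly tight convex rates, with lower bounds for sequentially interactive or compositional algorithms. Gao et al. [4] attain these rates with heterogeneous data, so heterogeneity is essentially free in that setting. Lower bounds based on Fisher information appear in [5], [6], [15].

For sparse problems, a trusted curator pays only logarithmically in $d$ [7]. Polynomial dependence on $d$ returns under local privacy [8] and with an untrusted server [9]. Li et al. [10] study private transfer learning, where heterogeneity is a bias relative to one target agent and is present even without privacy.

We ask when sparsification can improve the privacy–accuracy trade-off of a heterogeneous network, and by how much. The obstacle is that a coordinate can be large at every agent and still cancel in the average. Without privacy, the agents simply add their gradients. We show that, with privacy, telling such coordinates from the useful ones costs as much as estimating all of them. Our contributions are the following.

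1) We prove a lower bound for every fully interactive protocol without shared secrets, whatever its compression and activation rules (**Theorem 3**). For $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$, it contains the term $sbH/(q\varepsilon\sqrt n)$, capped at the unsparsified and the trivial error. To our knowledge, this term is new. The terms that remain at $H=0$ are of the kind found in [3], [8], [9].

2) We give an algorithm whose noise variance is proportional to $k/d$ although its coordinates are selected from the data (**Algorithm 1**, **Theorem 1**). Each message has $\tilde O(k)$ entries.

3) For a bounded condition number and at least logarithmically many samples per agent, the algorithm matches the lower bound up to logarithms, at all levels of sparsity and heterogeneity (**Theorem 2**, **Corollary 1**). Heterogeneity may be measured in any $\ell_r$ norm with $2\le r\le\infty$.

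Section II formulates the problem and Section III develops the algorithm. Sections IV and V analyze its privacy and convergence. Section VI gives the lower bound, and Section VII concludes.

*Notation:* We write $[d]=\{1,\dots,d\}$ and $[x]_j$ for a coordinate of $x$. The vector $x_I$ equals $x$ on $I$ and zero elsewhere. The norm $\|\cdot\|$ is Euclidean, and $\mathrm{Top}_k$ keeps $k$ entries of largest magnitude. The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on the condition number. Their values may change between occurrences. The Hellinger distance is defined by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is a metric and satisfies $h^2\le\mathrm{TV}\le\sqrt2\,h$.

## II. Preliminaries and Problem Formulation

### A. Basic Setup

A connected network of $n\ge2$ agents minimizes

$$
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}\,l(x,\zeta),\qquad x\in\mathbb R^d .
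$$

The differentiable loss $l$ is public, and the distributions $\mathcal D_i$ are unknown. Agent $i$ holds a dataset $X_i$ of $q$ records drawn from $\mathcal D_i$. All records are independent.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla l(x,\zeta)\|_\infty\le b$ for all $x$ and $\zeta$.

In the notation of [1], $b=G/\sqrt d$.

**Assumption 2.** Let $\mathcal K=[-b/(2L),\,b/(2L)]^d$. There is a point $x^*\in\mathcal K$ with at most $s$ nonzero entries, $1\le s\le d$, such that $\nabla f(x^*)=0$ and

$$
\langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\mathcal K .
$$

This condition does not require convexity. It is imposed on a box because a bounded gradient cannot satisfy it on all of $\mathbb R^d$. We write $\kappa=L/\mu\ge1$.

**Assumption 3.** For a given $r\in[2,\infty]$, we have $\frac1n\sum_i\|\nabla f_i(x^*)\|_r^2\le H^2$.

The case $r=2$ is the usual bound on heterogeneity at the optimum, and is the case quoted in the abstract. All parameters in these assumptions are known to the agents.

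### B. Protocols and DP

A protocol has finitely many steps. At each step, a designated agent draws a message from a distribution that depends on its own dataset and on all earlier messages. Messages take values in standard Borel spaces. The *transcript* $Y$ is the list of all messages, and the *released model* $\hat x$ is a function of $Y$.

Silence and public random numbers count as messages. Private memory, such as momentum or an error-feedback residual, adds no power: an agent can resample it from its conditional law given its dataset and the past messages. The model therefore covers any graph, any compressor, and random or event-triggered activation. It excludes secret randomness shared between agents.

**Definition 1.** A protocol is $(\varepsilon,\delta)$-DP if

$$
\mathbb P\{Y\in\mathcal O\mid X\}\le e^\varepsilon\,\mathbb P\{Y\in\mathcal O\mid X'\}+\delta
$$

for every event $\mathcal O$ and all $X=(X_1,\dots,X_n)$ and $X'$ that differ in one record.

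This is the notion used in [1], [3]. Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/d$.

**Lemma 1** (Gaussian mechanism [19, Thm. A.1]). If a query changes by at most $\Delta$ in Euclidean norm between neighboring datasets, adding $\mathcal N(0,\sigma^2I)$ with $\sigma^2\ge2\Delta^2\ln(1.25/\delta)/\varepsilon^2$ makes it $(\varepsilon,\delta)$-DP.

### C. Problem Statement

We measure accuracy by $\mathbb E\|\nabla f(\hat x)\|^2$ and address three questions.

(a) Can the noise variance be scaled by $k/d$ when the coordinates are chosen from the data?

(b) How small can $k$ be before accuracy suffers?

(c) Can any other protocol do better?

The answers use the quantities

$$
N=nq^2\varepsilon^2,\qquad k_H=\Big(\frac{\sqrt N H}{b}\Big)^{\frac{2r}{r+2}},\qquad k_*=\min\{d,\ s+nq\varepsilon^2+k_H\},\qquad \Lambda=\ln\frac{nqd}{\delta}.
$$

The exponent in $k_H$ is $2$ when $r=\infty$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$ and constants that depend on $\kappa$.

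## III. Algorithm Development

### A. Soft Sparsification

The map $\mathrm{Top}_k$ is discontinuous. For small $\eta>0$, $\mathrm{Top}_1$ sends $(b,b-\eta)$ and $(b-\eta,b)$ to points at distance $\sqrt2\,b$. Averaging over a large batch therefore does not reduce its sensitivity. We remove the jump by shrinking the entries that are kept.

**Definition 2** (Soft Top-$k$). Let $\lambda(g)$ be the $(k+1)$-th largest magnitude among the entries of $g$, with $\lambda(g)=0$ if $k=d$. Define

$$
[\mathcal S_k(g)]_j=\operatorname{sign}([g]_j)\,\big(|[g]_j|-\lambda(g)\big)_+ .
$$

Subtracting a common offset is also the idea behind Misra–Gries summaries and their private versions [16].

### B. Sketching and Noise Perturbation

The support of $\mathcal S_k(g)$ is sensitive and cannot be transmitted. As in [17], each agent instead perturbs a linear sketch. For $k<d$, let $\Phi_t$ be a fresh public $M\times d$ matrix with independent $\mathcal N(0,1/M)$ entries, where $M=\lceil16k\Lambda\rceil$. For $k=d$, let $\Phi_t=I_d$.

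### C. Model Update

The agents average their sketches along a spanning tree and take a step of iterative hard thresholding [18]. Set

$$
T=\lceil2\kappa^2\ln(nq)\rceil,\qquad B=\lfloor q/T\rfloor,\qquad \alpha=\mu/L^2,\qquad s'=\min\{d,\ s+\lceil64\kappa^4s\rceil\}.
$$

The algorithm requires $q\ge T$.

**Algorithm 1: Decentralized descent with soft Top-$k$**

*Input:* $k\in[d]$ and a noise level $\sigma$.

*Initialize:* $x_0=0$. Each agent forms $T$ disjoint batches of $B$ records, by position.

For $t=0,\dots,T-1$:

1. Agent $i$ computes the average $g_{i,t}$ of $\nabla l(x_t,\zeta)$ over its batch for round $t$.
2. It forms $y_{i,t}=\Phi_t\mathcal S_k(g_{i,t})+\nu_{i,t}$, with independent $\nu_{i,t}\sim\mathcal N(0,\sigma^2I)$.
3. The agents compute $\bar y_t=\frac1n\sum_iy_{i,t}$ and $\hat g_t=\Phi_t^\top\bar y_t$.
4. They set $x_{t+1}$ to the projection of $\mathrm{Top}_{s'}(x_t-\alpha\hat g_t)$ onto $\mathcal K$.

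*Output:* $\hat x=x_T$.

Treating the matrices $\Phi_t$ as public randomness, each tree edge carries $\tilde O(k)$ numbers over the whole run.

## IV. Privacy Analysis

We first answer question (a).

**Lemma 2.** For all $g$ and $g'$, the vector $\mathcal S_k(g)-\mathcal S_k(g')$ has at most $2k$ nonzero entries, and its norm is at most $2\sqrt{2k}\,\|g-g'\|_\infty$.

*Proof.* At most $k$ entries of $g$ exceed $\lambda(g)$ in magnitude, and likewise for $g'$. Order statistics satisfy $|\lambda(g)-\lambda(g')|\le\|g-g'\|_\infty$. Soft thresholding is 1-Lipschitz in both its argument and its threshold. Hence each entry changes by at most $2\|g-g'\|_\infty$. ∎

**Theorem 1.** Suppose Assumption 1 holds and $q\ge T$. For every $k\in[d]$, Algorithm 1 is $(\varepsilon,\delta)$-DP with

$$
\sigma^2=\frac{256\,kb^2\ln(2.5/\delta)}{B^2\varepsilon^2}=\frac kd\cdot\frac{256\,G^2\ln(2.5/\delta)}{B^2\varepsilon^2}. \tag{1}
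$$

*Proof.* A record is used by one agent $i$ in at most one round $t$. Replacing it changes $g_{i,t}$ by at most $2b/B$ in each coordinate.

Call $\Phi_t$ good if $\|\Phi_tv\|\le2\|v\|$ for every $v$ with at most $2k$ nonzero entries. For $k=d$ this always holds. For $k<d$ we have $M\ge8k$. By Lemma 10(ii) in Appendix A and a union bound over supports, $\Phi_t$ fails to be good with probability at most

$$
2d^{2k}e^{-M/8}\le2\big(\delta/(nq)\big)^{2k}\le\delta/2 .
$$

Fix the earlier rounds and a good $\Phi_t$. By Lemma 2, the query $\Phi_t\mathcal S_k(g_{i,t})$ has sensitivity at most $8\sqrt{2k}\,b/B$. Lemma 1 shows that $y_{i,t}$ is $(\varepsilon,\delta/2)$-DP. The rest of the transcript depends on the replaced record only through $y_{i,t}$. Adding the probability of a bad $\Phi_t$ completes the proof. ∎

**Remark 1.** Equation (1) has the factor $k/d$ sought in [1], and it accounts for the selection of coordinates. The price is a bias of at most $\lambda(g_{i,t})$ in each coordinate, which grows with heterogeneity.

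## V. Convergence Analysis

We now answer question (b). Let $e_t=\|x_t-x^*\|$.

**Lemma 3.** Suppose Assumptions 1–3 hold, $q\ge T$, and $\sigma$ is given by (1). Conditionally on the earlier rounds, the following holds with probability at least $1-1/(nq^2)$. If $k<d$, then

$$
\|\hat g_t-\nabla f(x_t)\|_\infty\le C\Big(\frac{Le_t}{\sqrt k}+\frac H{k^{1/r}}+b\sqrt{\frac\Lambda B}+\frac{b\Lambda\sqrt k}{B\varepsilon\sqrt n}\Big). \tag{2}
$$

If $k=d$, then

$$
\|\hat g_t-\nabla f(x_t)\|_\infty\le C\Big(b\sqrt{\frac{\Lambda}{nB}}+\frac{b\Lambda\sqrt d}{B\varepsilon\sqrt n}\Big). \tag{3}
$$

*Proof.* See Appendix B. ∎

**Theorem 2.** Suppose Assumptions 1–3 hold and $q\ge T$. There is a constant $A_\kappa\ge1$, depending only on $\kappa$, such that Algorithm 1 with $k=\min\{d,\lceil A_\kappa k_*\rceil\}$ and noise (1) satisfies

$$
\mathbb E\|\nabla f(\hat x)\|^2\le C_\kappa\,sb^2\min\Big\{1,\ \frac{\Lambda^2}{nq}+\frac{\Lambda^4k_*}{N}\Big\}.
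$$

*Proof.* See Appendix C. ∎

**Remark 2.** The summands of $k_*$ correspond to the first three terms of (2). Taking $k\gtrsim s$ preserves contraction. At $k=k_H$, the privacy noise balances the bias from heterogeneity. At $k=nq\varepsilon^2$, it balances the bias from local sampling noise.

## VI. Lower Bound Analysis

To answer question (c), we use records $\zeta\in\{-1,1\}^d$ and the loss

$$
l(x,\zeta)=\sum_{j=1}^d\varphi([x]_j)-\frac b2\langle\zeta,x\rangle,\qquad \varphi'(z)=\max\Big\{-\frac b2,\ \min\Big\{Lz,\frac b2\Big\}\Big\}. \tag{4}
$$

Under $\mathcal D_i$, the coordinates of $\zeta$ are independent with mean vector $\theta_i$. Let $\bar\theta=\frac1n\sum_i\theta_i$ and $x^*=b\bar\theta/(2L)$. Assumption 1 holds. Since $\nabla f(x)=L(x-x^*)$ on $\mathcal K$, Assumption 2 holds for every $\mu\le L$ when $\bar\theta$ is $s$-sparse. Moreover,

$$
\nabla f_i(x^*)=\frac b2(\bar\theta-\theta_i),\qquad \|\nabla f(\hat x)\|^2=\frac{b^2}4\|\hat\theta-\bar\theta\|^2, \tag{5}
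$$

where $[\hat\theta]_j=2\varphi'([\hat x]_j)/b$.

Fix an $(\varepsilon,\delta)$-DP protocol, and let $P_\theta$ be the law of its transcript under $\theta=(\theta_1,\dots,\theta_n)$. The first lemma shows that all coordinates share one budget.

**Lemma 4.** Let $\theta$ have entries in $[-\frac12,\frac12]$, and let $u\in\{-1,0,1\}^n$ and $0<\eta\le\frac12$. Obtain $\theta^{+j}$ by adding $\eta u_i$ to $[\theta_i]_j$ for every $i$. Then, for every $D\in[d]$,

$$
\sum_{j=1}^Dh^2(P_\theta,P_{\theta^{+j}})\le1300N\eta^2+8nD\,e^{-1/(17q\eta^2)}.
$$

*Proof.* See Appendix D. ∎

Chaining small steps extends this to large displacements. Define $\tau_D=\min\{\frac12,\ 10^{-3}\sqrt{D/N}\}$.

**Lemma 5.** For every $D\in[d]$ there is an integer $K\ge1$ such that the grid $\Gamma_D=\{0,\tau_D/K,\dots,\tau_D\}$ has the following property. Take any $J\subseteq[D]$ and $u\in\{-1,0,1\}^n$, and fix the coordinates of all $\theta_i$ outside $J$ at any values in $[-\frac12,\frac12]$. For $j\in J$, set $[\theta_i]_j=u_i\vartheta_j$, where the $\vartheta_j$ are independent and uniform on $\Gamma_D$. Let $\Delta_j$ be the Hellinger diameter of the set of transcript laws obtained by varying $\vartheta_j$ alone over $\Gamma_D$. Then

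$$
\sum_{j\in J}\mathbb E\Delta_j^2\le D/128 .
$$

*Proof.* See Appendix E. ∎

The last ingredient is the Z-lemma of Bar-Yossef et al. [12]. It says that if the transcript barely changes when two groups both move, it barely changes when only one moves.

**Lemma 6** ([12]). Split the agents into two groups. Let $P[a,a']$ be the transcript law when the means of the first group are determined by $a$ and those of the second by $a'$. Then

$$
h^2(P[a,a],P[a',a])\le2h^2(P[a,a],P[a',a']).
$$

*Proof.* See Appendix E. ∎

**Theorem 3.** Let $n\ge2$, $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$. For every $(\varepsilon,\delta)$-DP protocol for the loss (4), there are distributions satisfying Assumptions 1–3 under which

$$
\mathbb E\|\nabla f(\hat x)\|^2\ge c\,sb^2\min\Big\{1,\ \frac1{nq}+\frac{\min\{d,\ s+nq\varepsilon^2/\ln n+k_H\}}{N}\Big\}. \tag{6}
$$

If $k_H\ge s$, the lower bound $c\,sb^2\min\{1,d/N,k_H/N\}$ also holds for an unreleased model that one fixed agent computes from the transcript and its own records.

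*Proof.* See Appendix F. ∎

Let $\mathcal R$ be the smallest worst-case value of $\mathbb E\|\nabla f(\hat x)\|^2$ attainable by an $(\varepsilon,\delta)$-DP protocol under Assumptions 1–3, for the least favorable loss.

**Corollary 1.** If $n\ge2$, $\varepsilon\le1$, $0<\delta\le\varepsilon^2/d$ and $q\ge\lceil2\kappa^2\ln(nq)\rceil$, then

$$
\mathcal R=\tilde\Theta\Big(sb^2\min\Big\{1,\ \frac1{nq}+\frac{k_*}{nq^2\varepsilon^2}\Big\}\Big).
$$

*Proof.* Combine Theorems 1–3. ∎

**Remark 3.** With unsparsified messages ($k=d$), the privacy term in our analysis is $\tilde O(sb^2d/N)$. Up to logarithms, this term can be multiplied by $k_*/d$ and by nothing smaller, with or without random activation. There is no gain when $s=d$, which the assumptions of [1] allow. For $r=2$, there is also no gain once $H\ge G\sqrt{d/N}$, even if $s=1$.

These conclusions concern small $\delta$ and the population gradient at a released model. The guarantees in [1] leave $\delta$ unspecified and evaluate the average of the private iterates, which we do not treat.

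**Remark 4.** Take $n=r=2$, $s=\varepsilon=1$, $d=q^2$ and $\delta=1/d$. Corollary 1 gives the following rates.

| $H$ | $0$ | $b\sqrt q$ | $bq$ |
|---|---|---|---|
| $\mathcal R$, up to logarithms | $b^2/q$ | $b^2/\sqrt q$ | $b^2$ |

A trusted curator obtains $\tilde O(b^2/q)$ in all three cases by running Algorithm 1 as a single agent on the pooled batches, for which the heterogeneity term in (2) is absent.

**Remark 5.** Chaining followed by Lemma 6 adapts the $\ell_\infty$ argument of [12], which was used with many blocks for sparse recovery in [13]. Lemma 4 combines the tracing method of [5], [7] with subadditivity over agents in the spirit of [14], [15]. Together they show that the $k_H$ cancelling coordinates allowed by Assumption 3 cost as much privacy as $k_H$ unknown parameters.

## VII. Conclusion

For well-conditioned problems with a sparse solution, sparsification can replace the dimension in the privacy error by $k_*$. Under the conditions of Corollary 1, no protocol improves on this by more than logarithmic factors. Heterogeneity enters $k_*$ polynomially and can remove the gain altogether.

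Several questions remain. We have not optimized the logarithms or the dependence on $\kappa$. Our algorithm needs to know $H$, and we do not claim that its message length is the smallest possible.

## References

[1] W. Huo, C. Liu, K. Ding, K. H. Johansson, and L. Shi, "Decentralized optimization with amplified privacy via efficient communication," arXiv:2506.07102, 2025.

[2] A. Koloskova, S. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," ICML, 2019.

[3] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," ICLR, 2023.

[4] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," ICML, 2024.

[5] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," arXiv:2406.06755, 2024.

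[6] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656, 2026.

[7] T. T. Cai, Y. Wang, and L. Zhang, "The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy," *Ann. Statist.*, 2021.

[8] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," COLT, 2019.

[9] Z. Zhang, R. Nakada, and L. Zhang, "Differentially private federated learning: Servers trustworthiness, estimation, and statistical inference," arXiv preprint, 2024.

[10] M. Li, Y. Tian, Y. Feng, and Y. Yu, "Federated transfer learning with differential privacy," arXiv preprint, 2024.

[11] H. Zhang and F. Xie, "When do fewer coordinates suffice in DP-SGD?" arXiv:2606.04375, 2026.

[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

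[13] E. Price and D. P. Woodruff, "(1+ε)-approximate sparse recovery," FOCS, 2011.

[14] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

[15] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," arXiv:2005.10783, 2020.

[16] C. J. Lebeda and J. Tětek, "Better differentially private approximate histograms and heavy hitters using the Misra–Gries sketch," PODS, 2023.

[17] R. Kerkouche, G. Ács, C. Castelluccia, and P. Genevès, "Compression boosts differentially private federated learning," arXiv:2011.05578, 2020.

[18] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," NeurIPS, 2014.

[19] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

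[20] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

## Appendix A: Some Useful Lemmas

**Lemma 7** (Product form, cf. [12]). If the set of possible records is finite, then given $X$ the transcript has a density $\prod_iF_i(y,X_i)$ with respect to a fixed measure. In particular, independent datasets remain independent given $Y$.

*Proof.* At each step, dominate the speaker's kernel by its average over the finitely many values of the speaker's dataset. The averaged kernels define the fixed measure. Multiply the stepwise densities and group them by speaker. ∎

**Lemma 8** (Testing). Let $a$ be uniform on $\{0,\tau/K,\dots,\tau\}$ and independent of $\omega$. Let an observation have conditional law $P_{\omega,a}$, and let $Q_\omega$ be any law that does not depend on $a$. Every estimator $\hat a$ based on $\omega$ and the observation satisfies

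$$
\mathbb E(\hat a-a)^2\ge\frac{\tau^2}{16}\Big(\frac12-\sqrt{2\,\mathbb Eh^2(P_{\omega,a},Q_\omega)}\Big).
$$

Hence, if $\mathbb Eh^2$ averages at most $1/32$ over $s$ such problems, their total squared error is at least $s\tau^2/64$.

*Proof.* An open interval of length $\tau/2$ contains at most $\lceil K/2\rceil\le(K+1)/2$ grid points. If the observation had law $Q_\omega$, the event $|\hat a-a|\ge\tau/4$ would thus have probability at least $1/2$. Now use $\mathrm{TV}\le\sqrt2\,h$ and Jensen's inequality. ∎

**Lemma 9** (Hard thresholding, cf. [18]). Let $x^*$ be $s$-sparse and $s<s'\le d$. For every $z$ there is a set $\Omega$ with $|\Omega|\le2s'$ such that

$$
\|\mathrm{Top}_{s'}(z)-x^*\|\le\Big(1+\sqrt{\tfrac{s}{s'-s}}\Big)\|(z-x^*)_\Omega\| .
$$

*Proof.* Let $I$ be the selected set, $J$ the support of $x^*$, and $\Omega=I\cup J$. Then $\mathrm{Top}_{s'}(z)-x^*=(z-x^*)_\Omega-z_{J\setminus I}$. Each entry of $z$ on $J\setminus I$ is at most, in magnitude, each entry on $I\setminus J$, and $|I\setminus J|\ge s'-s$. Therefore $\|z_{J\setminus I}\|^2\le\frac s{s'-s}\|z_{I\setminus J}\|^2\le\frac s{s'-s}\|(z-x^*)_\Omega\|^2$. ∎

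**Lemma 10** (Concentration [20]). For $z>0$, each of the following holds with probability at least $1-2e^{-z}$.

(i) An average of $m$ independent variables in $[-b,b]$ is within $Cb\sqrt{z/m}$ of its mean.

(ii) An $M\times m$ matrix with independent $\mathcal N(0,1/M)$ entries has operator norm at most $1+\sqrt{m/M}+\sqrt{2z/M}$.

(iii) For such a matrix $\Phi$ and fixed $v,v'$, we have $|\langle\Phi v,\Phi v'\rangle-\langle v,v'\rangle|\le C\|v\|\|v'\|(\sqrt{z/M}+z/M)$.

## Appendix B: Proof of Lemma 3

Condition on the earlier rounds, which fixes $x_t$, and drop the index $t$ from $g_i$, $\hat g$ and $\Phi$. The current batches, $\Phi$ and the noise are independent. Below we use $O(nd)$ tail bounds. Taking $z=C\Lambda$ in each makes the total failure probability at most $1/(nq^2)$.

Write $\xi_i=g_i-\nabla f_i(x_t)$, and let $\bar\nu\sim\mathcal N(0,\sigma^2I/n)$ be the averaged noise. By (1),

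$$
\sigma\sqrt{\Lambda/n}\le\frac{Cb\Lambda\sqrt k}{B\varepsilon\sqrt n}. \tag{7}
$$

If $k=d$, then $\hat g-\nabla f(x_t)=\frac1n\sum_i\xi_i+\bar\nu$. Lemma 10(i) for $nB$ records, the Gaussian tail bound and (7) give (3).

Now let $k<d$. Define the norm $\|g\|_{(k)}=\max_{|I|=k}\|g_I\|/\sqrt k$. It satisfies

$$
\|\mathcal S_k(g)-g\|_\infty\le\lambda(g)\le\|g\|_{(k)},\qquad\|\mathcal S_k(g)\|\le\sqrt k\,\|g\|_{(k)} .
$$

By the power mean inequality, $\|g\|_{(k)}\le k^{-1/r'}\|g\|_{r'}$ for every $r'\in[2,\infty]$. Apply this with $r'=r$, $2$ and $\infty$ to the three terms of

$$
g_i=\nabla f_i(x^*)+\big(\nabla f_i(x_t)-\nabla f_i(x^*)\big)+\xi_i .
$$

This gives

$$
\frac1n\sum_i\|g_i\|_{(k)}\le Q:=\frac H{k^{1/r}}+\frac{Le_t}{\sqrt k}+\max_i\|\xi_i\|_\infty .
$$

Lemma 10(i) bounds the last term by $Cb\sqrt{\Lambda/B}$. The vector $v=\frac1n\sum_i\mathcal S_k(g_i)$ satisfies $\|v-\nabla f(x_t)\|_\infty\le2Q$ and $\|v\|\le\sqrt k\,Q$.

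Finally, $\hat g=\Phi^\top\Phi v+\Phi^\top\bar\nu$. Since $v$ is independent of $\Phi$ and $M\ge16k\Lambda$, Lemma 10(iii) gives $\|\Phi^\top\Phi v-v\|_\infty\le C\|v\|/\sqrt k\le CQ$. By Lemma 10(ii), every column of $\Phi$ has norm at most $C$, so the Gaussian tail bound gives $\|\Phi^\top\bar\nu\|_\infty\le C\sigma\sqrt{\Lambda/n}$. Adding these bounds and using (7) proves (2). ∎

## Appendix C: Proof of Theorem 2

Let $\gamma=1/(8\kappa^2)$. Since $x_t\in\mathcal K$ and $\|\nabla f(x_t)\|\le Le_t$, Assumption 2 gives

$$
\|x_t-\alpha\nabla f(x_t)-x^*\|\le\sqrt{1-\kappa^{-2}}\;e_t\le(1-4\gamma)e_t .
$$

Projection onto $\mathcal K$ does not increase the distance to $x^*$. If $s'<d$, Lemma 9 applies with $\sqrt{s/(s'-s)}\le\gamma$. If $s'=d$, thresholding is the identity. In both cases, using $\alpha\le1/L$,

$$
e_{t+1}\le(1-3\gamma)e_t+\frac{2\sqrt{s'}}L\|\hat g_t-\nabla f(x_t)\|_\infty . \tag{8}
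$$

Since $T\le q$, the bounds of Lemma 3 hold in all rounds with probability at least $1-1/(nq)$. We work on this event. Note that $B\ge q/(2T)$, $T\le C_\kappa\Lambda$ and $k\le2A_\kappa k_*$.

Suppose $k<d$. Then $k_*=s+nq\varepsilon^2+k_H$ and $k\ge A_\kappa k_*$. For $A_\kappa$ large enough, the first term of (2) contributes at most $\gamma e_t$ to (8). The definitions of $k_H$ and $N$ give $H^2k^{-2/r}\le b^2k_*/N$ and $1/q\le k_*/N$. The other terms of (2) therefore sum to at most

$$
E:=C_\kappa\,b\Big(\frac{\Lambda^2}{nq}+\frac{\Lambda^4k_*}N\Big)^{1/2}.
$$

If $k=d$, the right side of (3) is also at most $E$.

In both cases, $e_{t+1}\le(1-2\gamma)e_t+2\sqrt{s'}E/L$. We have $Le_0\le\sqrt s\,b$ and $(1-2\gamma)^T\le(nq)^{-1/2}$. Hence

$$
\|\nabla f(x_T)\|\le Le_T\le b\sqrt{s/(nq)}+\sqrt{s'}E/\gamma .
$$

On every outcome, $x_T$ is $s'$-sparse and lies in $\mathcal K$, so $L^2e_T^2\le(s+s')b^2\le C_\kappa sb^2$. This gives the first entry of the minimum. It also bounds the contribution of the failure event by $C_\kappa sb^2/(nq)$. ∎

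## Appendix D: Proof of Lemma 4

All expectations are under $\theta$.

*Step 1: Truncating the likelihood ratio.* Fix $i$ and $j$. Let $\zeta_{mj}$ be coordinate $j$ of the $m$-th record of agent $i$, and set

$$
\psi_{mj}=\frac{\zeta_{mj}}{1+[\theta_i]_j\zeta_{mj}} .
$$

These variables are independent and centered, with $|\psi_{mj}|\le2$ and $\mathbb E\psi_{mj}^2\le4/3$. The likelihood ratio of $X_i$ under $\theta^{+j}$ is the final value of the nonnegative martingale $\prod_{m'\le m}(1+\eta u_i\psi_{m'j})$.

Stop this martingale when it first exceeds $2$, and let $Z_{ij}$ be the final value of the stopped martingale. Then $0\le Z_{ij}\le4$, $\mathbb EZ_{ij}=1$, and

$$
Z_{ij}-1=\sum_{m=1}^qc_{mj}\psi_{mj},\qquad|c_{mj}|\le2\eta, \tag{9}
$$

where $c_{mj}$ depends only on the first $m-1$ records of agent $i$.

Stopping requires a partial sum of the $\eta u_i\psi_{mj}$ to exceed $\ln2$. By the maximal Hoeffding inequality, this has probability at most

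$$
e^{-(\ln2)^2/(8q\eta^2)}\le\beta:=e^{-1/(17q\eta^2)} .
$$

The stopped and unstopped ratios agree unless stopping occurs, and $Z_{ij}\le4$. The laws they define are thus within $4\beta$ in total variation. Let $\tilde P_j$ be the transcript law when the data have density $\prod_iZ_{ij}$ relative to their law under $\theta$. Then

$$
h^2(\tilde P_j,P_{\theta^{+j}})\le\mathrm{TV}(\tilde P_j,P_{\theta^{+j}})\le4n\beta . \tag{10}
$$

*Step 2: Summing over agents.* Let $V_{ij}(Y)=\mathbb E[Z_{ij}-1\mid Y]\in[-1,3]$. By Lemma 7, $d\tilde P_j/dP_\theta=\prod_i(1+V_{ij})$. The same lemma gives

$$
\mathbb E[V_{ij}V_{i'j}]=\mathbb E[(Z_{ij}-1)(Z_{i'j}-1)]=0\qquad(i\ne i').
$$

For any numbers $v_i\ge-1$,

$$
\prod_i\sqrt{1+v_i}\ \ge\ 1+\frac12\sum_iv_i-5\sum_iv_i^2-\frac14\Big(\sum_iv_i\Big)^2 .
$$

If all $v_i\ge-\frac12$, this follows from $\ln(1+v)\ge v-v^2$ and $e^y\ge1+y$. Otherwise $\sum_iv_i^2>\frac14$, and the right side is negative because $y/2-y^2/4\le1/4$. Taking expectations, and using $\mathbb EV_{ij}=0$, yields

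$$
h^2(P_\theta,\tilde P_j)\le\frac{21}4\sum_i\mathbb EV_{ij}^2 . \tag{11}
$$

*Step 3: Using privacy.* Fix $i$, and let $W=\sum_{j\le D}\mathbb EV_{ij}^2$. Since $\mathbb EV_{ij}^2=\mathbb E[V_{ij}(Z_{ij}-1)]$, equation (9) gives

$$
W=\sum_{m=1}^q\mathbb EU_m,\qquad U_m=\sum_{j\le D}V_{ij}(Y)\,c_{mj}\psi_{mj}.
$$

Let $Y'$ be a transcript generated after replacing record $m$ of agent $i$ by an independent copy. Define $U_m'$ by substituting $Y'$ for $Y$ in $U_m$. The original record is independent of $(Y',(c_{mj})_j)$, and $Y'$ has the same law as $Y$. Therefore

$$
\mathbb EU_m'=0,\qquad\mathbb EU_m'^2\le\tfrac{16}3\eta^2W,\qquad\mathbb EU_m^2\le16d\eta^2W,
$$

where the last bound is Cauchy–Schwarz.

By Definition 1, applied conditionally on both datasets, the laws of $U_m$ and $U_m'$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. Their densities $\pi,\pi'$ with respect to a common measure obey

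$$
|\pi-\pi'|\le(e^\varepsilon-1)\pi'+(\pi-e^\varepsilon\pi')_++(\pi'-e^\varepsilon\pi)_+ .
$$

The last two terms have mass at most $\delta$ each, and are bounded by $\pi$ and $\pi'$ respectively. Cauchy–Schwarz, $e^\varepsilon-1\le2\varepsilon$ and $\delta\le\varepsilon^2/d$ now give

$$
\mathbb EU_m\le(2\varepsilon+\sqrt\delta)\sqrt{\mathbb EU_m'^2}+\sqrt{\delta\,\mathbb EU_m^2}\le11\,\varepsilon\eta\sqrt W .
$$

Summing over $m$ shows that $W\le121q^2\varepsilon^2\eta^2$. By (11), $\sum_{j\le D}h^2(P_\theta,\tilde P_j)\le636N\eta^2$. The lemma follows from (10) and

$$
h^2(P_\theta,P_{\theta^{+j}})\le2h^2(P_\theta,\tilde P_j)+2h^2(\tilde P_j,P_{\theta^{+j}}).\qquad∎
$$

## Appendix E: Proofs of Lemmas 5 and 6

*Lemma 5.* Put $\eta=\tau_D/K$, and fix all coordinates of $\vartheta$ except $j$. By the triangle inequality and Cauchy–Schwarz, $\Delta_j^2$ is at most $K$ times the sum of $h^2$ over consecutive grid points. Since $\vartheta_j$ is uniform on $K+1$ points,

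$$
\mathbb E\Delta_j^2\le K(K+1)\,\mathbb Eh^2(P_\theta,P_{\theta^{+j}}).
$$

Sum over $j\in J$ and apply Lemma 4 to each realization of $\theta$:

$$
\sum_{j\in J}\mathbb E\Delta_j^2\le2600N\tau_D^2+16nDK^2e^{-K^2/(17q\tau_D^2)} .
$$

The first term is at most $0.0026D$. The second is at most $0.005D$ for a sufficiently large $K$ that depends only on $n$, $q$ and $\tau_D$. Their sum is less than $D/128$. ∎

*Lemma 6.* By Lemma 7 and independence of the datasets, $P[a,a']$ has a density of the form $F_a(y)F'_{a'}(y)$. The inequality $F'_a+F'_{a'}\ge2\sqrt{F'_aF'_{a'}}$ gives

$$
\int\sqrt{F_aF_{a'}}\,F'_a+\int\sqrt{F_aF_{a'}}\,F'_{a'}\ \ge\ 2\big(1-h^2(P[a,a],P[a',a'])\big).
$$

The first integral equals $1-h^2(P[a,a],P[a',a])$. The second equals $1-h^2(P[a,a'],P[a',a'])$, which is at most $1$. ∎

## Appendix F: Proof of Theorem 3

We give four priors on $\theta$, each supported on instances that satisfy Assumptions 1–3. By (5), it suffices to bound $\mathbb E\|\hat\theta-\bar\theta\|^2$ from below under each prior. In every application of Lemma 8, $\omega$ consists of all variables of the prior other than the target level.

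*Step 1: Heterogeneity.* Assume $k_H\ge s$. Put $w=\lfloor\min\{d,k_H\}/s\rfloor$ and $D=sw$, so that $\frac12\min\{d,k_H\}\le D\le\min\{d,k_H\}$. Partition $[D]$ into $s$ blocks of size $w$. Choose disjoint groups $\mathcal A$ and $\mathcal B$ of $\lfloor n/2\rfloor$ agents each.

Draw the following independently:

- a vector $\vartheta$, uniform on $\Gamma_D^D$;
- for each block $\ell$, a fair bit $\chi_\ell$, a uniform index $j_\ell$ in the block, and a uniform level $a_\ell\in\Gamma_D$.

Agents in $\mathcal B$ have mean $-\vartheta$. Agents in $\mathcal A$ have mean $\vartheta$, except that entry $j_\ell$ is replaced by $a_\ell$ whenever $\chi_\ell=1$. Coordinates beyond $D$, and the mean of a leftover agent, are zero. Thus $\bar\theta$ vanishes except at the indices $j_\ell$ with $\chi_\ell=1$, where

$$
[\bar\theta]_{j_\ell}=\frac{\lfloor n/2\rfloor}n\,(a_\ell-\vartheta_{j_\ell}). \tag{12}
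$$

In particular, $\bar\theta$ is $s$-sparse. Assumption 3 holds because (5) and $D\le k_H$ give

$$
\|\nabla f_i(x^*)\|_r\le b\tau_DD^{1/r}\le bD^{1/2+1/r}/\sqrt N\le H .
$$

Condition on all the bits and on all variables of the blocks with $\chi_\ell=1$. Apply Lemma 5 with $J$ the union of the other blocks, and with $u_i=1$ on $\mathcal A$, $u_i=-1$ on $\mathcal B$ and $u_i=0$ otherwise. Averaging over the conditioning gives

$$
\sum_{\ell=1}^s\frac w2\,\mathbb E[\Delta_{j_\ell}^2\mid\chi_\ell=0]\le\frac{sw}{128}. \tag{13}
$$

Now fix $\ell$, the index $j_\ell$, and all means outside coordinate $j_\ell$. Let $P[a,a']$ be the transcript law when that coordinate has mean $a$ on $\mathcal A$ and $-a'$ on $\mathcal B$. Given $\chi_\ell=1$, the true law is $P[a_\ell,\vartheta_{j_\ell}]$. The reference law $P[\vartheta_{j_\ell},\vartheta_{j_\ell}]$ does not depend on $a_\ell$.

By Lemma 6, the squared Hellinger distance between these two laws is at most $2\Delta_{j_\ell}^2$, where the diameter is evaluated with $\chi_\ell$ set to $0$. All other variables of the prior are independent of $\chi_\ell$. Hence (13) shows that the expected squared distance averages at most $1/32$ over the blocks.

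Apply Lemma 8 to the targets $a_\ell$, each conditionally on $\chi_\ell=1$. Using (12), $\lfloor n/2\rfloor/n\ge1/3$ and $\mathbb P\{\chi_\ell=1\}=1/2$, we obtain

$$
\mathbb E\|\hat\theta-\bar\theta\|^2\ge\frac1{18}\cdot\frac{s\tau_D^2}{64}\ge c\,s\min\Big\{1,\frac{\min\{d,k_H\}}N\Big\}. \tag{14}
$$

For the last assertion of the theorem, put the designated agent in $\mathcal B$. By Lemma 7, the conditional law of its dataset given $Y$ is the same under the true and reference laws. Adding that dataset to the observation leaves their Hellinger distance unchanged, so (14) still holds.

In the remaining steps, all agents have the same $s$-sparse mean, so Assumption 3 holds with $H=0$.

*Step 2: Estimating $s$ coordinates.* Let the common mean be uniform on $\Gamma_s^s$ in the first $s$ coordinates and zero elsewhere. For target $j$, take the reference law with coordinate $j$ set to zero. Lemma 5 with $J=[s]$ and $u_i=1$, followed by Lemma 8, gives

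$$
\mathbb E\|\hat\theta-\bar\theta\|^2\ge s\tau_s^2/64\ge c\,s\min\{1,s/N\}. \tag{15}
$$

*Step 3: Locating weak coordinates.* Take $s$ blocks of size $w=\lfloor d/s\rfloor$, so that $D=sw\ge d/2$. Let

$$
\tau^2=\min\Big\{\frac{10^{-6}D}N,\ \frac1{17q\ln(512n)}\Big\}.
$$

Independently in each block $\ell$, place a uniform level $a_\ell\in\{0,\tau\}$ at a uniform index $j_\ell$. Let $h_\ell$ be the distance between the transcript laws for $a_\ell=0$ and $a_\ell=\tau$, with all other variables fixed.

Apply Lemma 4 with $\eta=\tau$ and $u_i=1$ to each realization, and keep only the blocks with $a_\ell=0$. Averaging gives

$$
\sum_{\ell=1}^s\frac w2\,\mathbb Eh_\ell^2\le0.0013D+\frac D{64}\le\frac D{32}.
$$

The expected squared distance from the true law to the reference law with $a_\ell=0$ is $\frac12\mathbb Eh_\ell^2$. It therefore averages at most $1/32$. Lemma 8 gives

$$
\mathbb E\|\hat\theta-\bar\theta\|^2\ge\frac{s\tau^2}{64}\ge c\,s\,\frac{\min\{d,\ nq\varepsilon^2/\ln n\}}N . \tag{16}
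$$

*Step 4: Sampling error.* Let the first $s$ coordinates of the common mean be independent and uniform on $\{0,\tau\}$, with $\tau^2=1/(16nq)$, and let the others be zero. Two sign variables with means $0$ and $\tau$ have $h^2\le\tau^2/2$. The squared Hellinger distance is subadditive over the $nq$ records, and it does not increase on passing to the transcript. Changing one coordinate thus gives $h^2\le1/32$, and Lemma 8 yields

$$
\mathbb E\|\hat\theta-\bar\theta\|^2\ge c\,s/(nq). \tag{17}
$$

If $k_H<s$, the right side of (14) is dominated by that of (15), up to a constant. The worst-case error is therefore at least a constant times the sum of the right sides of (14)–(17). Together with (5), this proves (6). ∎
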